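# Optimal Deadlines for Stochastic Games with Sure Büchi and Almost-Sure Parity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite turn-based stochastic games in which a Büchi condition has to hold in every outcome and a parity condition has to hold with probability 1. When winning requires infinite memory, the waiting time between Büchi vertices cannot be kept bounded. We ask how slowly it can be made to grow.

We show that every winning vertex has a critical constant $c^*$. A winning strategy can keep the waiting time at step $t$ below $c\ln t+O(1)$ in all outcomes if $c>c^*$, and cannot if $c<c^*$. If $c^*=0$, then every unbounded nondecreasing bound is achievable up to an additive constant. We approximate $c^*$ within $2^{-k}$ in space polynomial in $k$ and the size of the game. This task is PSPACE-hard already for Markov decision processes with an almost-sure coBüchi condition, where the winner can be decided in polynomial time.

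## 1 Introduction

In synthesis beyond worst-case, a system must meet a hard requirement in all executions and a soft requirement with probability 1. For two parity conditions, the problem was solved in Markov decision processes (MDPs) by Berthon, Randour and Raskin [BRR17], and in games by Chatterjee and Piterman [CP19]. Doyen and Guha [DG26] gave a recursive algorithm and constructed winning strategies in games. These strategies trust chance up to some horizon, fall back on a sure strategy when they are unlucky, and keep increasing the horizon.

The horizon is the worst-case response time of the system, so its growth matters. Consider the following version of the standard example [BRR17]. At $v_a$ the system either tries, by moving to $v_b$, or gives up, by moving to $v_d$. From $v_b$ a fair coin leads to $v_a$ or $v_c$, and both $v_c$ and $v_d$ return to $v_a$. The set $\{v_c,v_d\}$ must surely be visited infinitely often, and $v_d$ almost-surely finitely often. If the $i$-th horizon is chosen to fail with probability about $2^{-i}$, as in [BRR17, DG26], the worst-case wait at step $t$ has order $\sqrt t$. The best possible growth is $(2+o(1))\log_2 t$.

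One may expect the optimal constant to be determined by the best tail probability for a single wait. This is not so. Suppose that giving up leads, through a Büchi vertex, to a second copy of the gadget, where success returns to the first copy and only a second surrender visits $v_d$. Each wait has the same tail as before, yet the constant is halved. In general, the system can spread its risk over several waits, and its best fallback depends on the time that is left.

**Contribution.** Our results concern finite games with pure strategies, a sure Büchi condition, and an almost-sure parity condition.

- We show that logarithmic deadlines always suffice at winning vertices, and we characterise the critical constant $c^*$ (Theorem 9). There is a gap: if some deadline in $o(\log t)$ is feasible, then every unbounded deadline is. Whether this happens does not depend on the transition probabilities.
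- A technical result of independent interest is that the optimal expected number of Büchi visits before a wait of length $N$ has an exponential growth rate in $N$, with an effective error bound (Theorem 5).
- We approximate $c^*$ to exponential precision in polynomial space (Theorem 10), and prove a matching lower bound for MDPs with an almost-sure coBüchi condition (Theorem 13). Without deadlines, these instances are solvable in polynomial time [DG26].
- We show that $e^{1/c^*}$ can be transcendental in an MDP with rational probabilities (Theorem 12). Hence it is not in general the spectral radius of a rational matrix.

We do not settle the deadlines that lie exactly on a positive threshold, and we do not treat general sure parity conditions.

**Related work.** Constant bounds on waiting times underlie finitary objectives [CHH09] and window objectives [BDOR20], also beyond worst-case [GG26]. Finite-memory strategies under sure constraints are studied in [CP19, YT26]. To our knowledge, the optimal growth of the bound, in the case where no constant works, has not been considered.

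Theorem 9 is a controlled, two-player counterpart of the Erdős–Rényi law for longest runs [ER70]. The tail of a single wait corresponds to an entropy game [ACD+16, AGGG19]. Such games have memoryless optimal strategies, algebraic values, and a threshold problem in NP ∩ coNP.

Our proofs borrow several ideas. The separation of scales in Lemma 2 is inspired by Freidlin–Wentzell theory [FW84]. Lemma 3 uses the resolvent method of Crandall, Liggett and Kobayashi [CL71, Kob75], which Vigeral applied to games [Vig10]. The treatment of priorities follows [Zie98, CHJ05, DG26]. Encoding Boolean assignments as clock values, and quantifiers as delays, is due to Fearnley, Ibsen-Jensen and Savani [FIS20]. Their construction for priced timed games relies on edge prices, which our encoding does not provide, so we need different gadgets.

## 2 Preliminaries

### 2.1 Basic definitions

A *stochastic game* $\mathcal G$ is a finite graph $(V,E)$ without dead ends, whose vertices belong to Player 1 (she), belong to Player 2 (he), or are probabilistic. The edges leaving a probabilistic vertex carry positive rational probabilities, written in binary. An MDP has no Player-2 vertex. Let $n=|V|$, let $\nu$ be the minimum of $1/2$ and all transition probabilities, and let $\beta=\ln(1/\nu)$. Strategies are pure and may depend on the history. An *outcome* of a strategy is any play consistent with it.

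Fix $F\subseteq V$ and $\Omega:V\to\mathbb N$. The objective $\mathsf{Parity}(\Omega)$ requires the largest priority seen infinitely often to be even. A strategy of Player 1 is *sure-almost-sure winning* from $v$ if all its outcomes from $v$ visit $F$ infinitely often, and $\mathsf{Parity}(\Omega)$ has probability 1 against every strategy of Player 2. We then call $v$ *winning*.

The *waiting time* at step $t$ of a play $v_0v_1\dots$ is
$$\mathsf{wait}_t=t-\max(\{0\}\cup\{i\le t\mid v_i\in F\}).$$
A *deadline* is a nondecreasing function $f:\mathbb N\to\mathbb R_{\ge0}$, and $\mathsf{slope}(f)=\liminf_{t\to\infty}f(t)/\ln t$. A deadline is *feasible* from $v$ if there are a sure-almost-sure winning strategy from $v$ and a constant $b$ such that all outcomes satisfy $\mathsf{wait}_t\le f(t)+b$ for all $t$.

We use two known facts about finite stochastic games.

- **(F1)** Suppose Player 2 pays nonnegative costs until a target is reached, and every play that avoids the target has infinite cost. Then the expected cost has a value in $[0,\infty]$, the values satisfy the Bellman equations, and both players have memoryless optimal strategies. This follows from [PB99] where Player 2 can reach the target almost-surely. Elsewhere the value is infinite.
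- **(F2)** For a prefix-independent Borel objective, either Player 1 wins almost-surely from some vertex, or Player 2 can make the objective have probability 0 from all vertices [GH10].

### 2.2 Subgames and traps

A set $U$ induces a *subgame* $\mathcal G_U$ if each vertex of $U$ has a successor in $U$, and each probabilistic vertex of $U$ has all its successors in $U$. It is a *trap* for Player $i$ if in addition Player $i$ has no edge leaving $U$. In a subgame we write $F$ for $F\cap U$ and keep the parameters $n,\nu,\beta$.

The sets $\mathsf{SureAttr}_i(T)$ and $\mathsf{PosAttr}_i(T)$ contain the vertices from which Player $i$ can force a visit to $T$ surely and with positive probability, respectively. Memoryless *attractor strategies* do so in fewer than $n$ moves, in the second case with probability at least $\nu^{n-1}$. The complement of $\mathsf{PosAttr}_i(T)$ is a trap for Player $i$.

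## 3 Lifetime of a Game

In this section we ignore the priorities, fix $N\ge1$, and ask how long Player 1 can avoid a wait of length $N$.

### 3.1 Excursions and zones

A *position* is either a pair $(v,j)\in V\times\mathbb N$, where $j$ records the waiting time, or a vertex of $F$, called a *checkpoint*. At $(v,j)$ a successor $w$ of $v$ is chosen as in $\mathcal G$. The next position is the checkpoint $w$ if $w\in F$, and $(w,j+1)$ otherwise. A checkpoint $w$ is followed by a *restart* at $(w,0)$. The part of a play between two restarts is an *excursion*.

Let $X_N=\{(v,j)\mid j\ge N\}$. An *$N$-zone* is a set $X\supseteq X_N$ of positions such that $(v,j)\in X$ implies $(v,j+1)\in X$. It is described by its checkpoints and by one threshold in $\{0,\dots,N\}$ for each vertex.

Let $X$ be a zone and let $R\subseteq F$ be nonempty and disjoint from $X$. The game $(X,R)$ stops when $X$ is reached. Player 2 pays 1 for each restart from $R$, and pays $\infty$ if a checkpoint outside $X\cup R$ is reached. Let $L(X,R)\ge1$ be the largest value of a checkpoint in $R$. The *lifetime* of $\mathcal G$ is $L_N=L(X_N,F)$, with $L_N=1$ if $F=\emptyset$. It is nondecreasing in $N$.

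**Lemma 1.** *If Player 1 can surely visit $F$ infinitely often from some vertex, then from some vertex of $F$ she can keep all waiting times below $n$, so that $L_N=\infty$ for $N\ge n$. Otherwise $L_N\le n\nu^{-nN}$. If $\mathsf{PosAttr}_1(F)=V$, then $L_N\ge(1-\nu^n)^{-\lfloor N/n\rfloor}$.*

*Proof.* Give the probabilistic vertices to Player 2 and use memoryless determinacy of Büchi games. This yields the first claim. In the other case, Player 2 and chance have a joint memoryless strategy under which no vertex of $F$ repeats. It reaches $X_N$ within $n$ excursions, and chance follows it for that long with probability at least $\nu^{nN}$. For the last claim, the attractor strategy makes each excursion reach $X_N$ with probability at most $(1-\nu^n)^{\lfloor N/n\rfloor}$. ∎

### 3.2 Reduction to single excursions

The lifetime compares exponentially small probabilities of getting closer to a long wait with possibly equally small probabilities of recovering. We eliminate this comparison by a recursion that only involves reachability within one excursion.

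For zones $X\subseteq Y$, define $z_{X,Y}$ by backward induction on $j$. It is 1 on $X$. It is 0 outside $Y$ and on the checkpoints outside $X$. Elsewhere it satisfies the *local equations*: it is the minimum, the maximum, or the expectation of its values at the successors, at Player-1, Player-2, and probabilistic positions respectively. It is nondecreasing in $j$, $X$ and $Y$.

Let $\mathsf{Safe}(X,R)$ be the zone of positions from which Player 2 can surely reach $X\cup R$ without a restart. Put $z=z_{X,\mathsf{Safe}(X,R)}$, and for $a\in\mathbb N$ let $Z_a=\{x\mid z(x)\ge e^{-a}\}$. This zone contains $X$ and has the same checkpoints. Define $S(X,\{w\})=-\ln z(w,0)$, and for $|R|\ge2$,
$$S(X,R)=\min_{a\in\mathbb N,\ \emptyset\ne C\subsetneq R}\Big(a+\max\{S(Z_a\cup C,\,R\setminus C),\ S(Z_a,C)\}\Big).\tag{1}$$
Intuitively, Player 2 first reaches $C$, then waits in $C$ for an opportunity in $Z_a$, and finally takes a gamble that succeeds with probability $e^{-a}$.

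**Lemma 2.** *Let $K=(n+1)(n+2)\beta+3$. Then*
$$\ln L(X,R)-|R|\ \le\ S(X,R)\ \le\ \ln L(X,R)+K|R|.$$

*Proof.* Let $Y=\mathsf{Safe}(X,R)$. Outside $Y$ the value is infinite. Inside $Y\setminus X$, only Player 2 can leave $Y$ during an excursion, and he can play optimally for $z$ without doing so. If $R=\{w\}$, it follows that $L(X,R)=1/z(w,0)$. We proceed by induction on $|R|$.

For the first inequality, fix $a$ and $C$, and let $B=\max\{L(Z_a\cup C,R\setminus C),L(Z_a,C)\}$. From $R$, Player 2 reaches $Z_a$ at expected cost at most $2B$. He then reaches $X$ with probability at least $e^{-a}$, and otherwise returns to $R$. Hence $L(X,R)\le2Be^a$, and the induction hypothesis applies.

For the second inequality, assume that $L=L(X,R)$ is finite. Let $D(x)$ be $L$ minus the value of position $x$. Then $D=L$ on $X$, $D\ge0$ on $Y$, and $D=-\infty$ outside $Y$. The function $D$ satisfies the local equations at all pairs outside $X$, and $D(w,0)=D(w)+1$ for $w\in R$. Its minimum on $R$ is 0. Let $\mu$ be its maximum on $R$. Backward induction gives
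$$D\le\mu+Lz.\tag{2}$$

Given $a$, let $h=\mu+Le^{-a}/\nu$ and $\hat D=\min(D,h)$. By (2), $\hat D=D$ outside $Z_a$. The same holds at every successor of a probabilistic position of $Y\setminus Z_a$, since there $z\le e^{-a}/\nu$. So $\hat D$ satisfies the local equations at all pairs outside $Z_a$.

When Player 2 plays optimally from $R$, the process $\hat D$ is therefore a submartingale in $[0,h]$ until $Z_a$ is reached. It gains 1 at each restart that does not enter $Z_a$. Optional stopping gives, for every admissible $C$,
$$L(Z_a\cup C,R\setminus C)\le1+h.\tag{3}$$

*Case $\mu<1$.* Take $a=\lceil\ln L\rceil$ and $C=\{w\}$ with $D(w)=\mu$. By (2) we have $z(w,0)\ge1/L$, so $(w,0)\in Z_a$ and $L(Z_a,C)=1$. Moreover $1+h\le2/\nu$, so $a+\ln(1+h)\le\ln L+K$. We conclude by (3) and induction.

*Case $\mu\ge1$.* Let $\varepsilon=\nu^{n+2}$. One of the intervals $(\varepsilon^{i+1}\mu,\varepsilon^i\mu]$, for $1\le i\le n$, contains none of the numbers $\mu-D(w)$ with $w\in R$. For this $i$, put
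$$g=\varepsilon^i\mu,\qquad\theta=\mu-\varepsilon g,\qquad C=\{w\in R\mid D(w)\ge\theta\}.$$
Then $\emptyset\ne C\ne R$, and $D<\mu-g$ on $R\setminus C$. Let $a$ be least with $Le^{-a}\le\varepsilon g$, and let $Y'=\mathsf{Safe}(Z_a,C)$.

We claim that $D<\theta$ outside $Y'$. At a checkpoint outside $Y'$ we have $h-\hat D\ge g$. For $(v,j)\notin Y'$, let $\mathsf{rank}(v)$ be the largest $j'$ with $(v,j')\notin Y'$. Let Player 1 and chance move as they would at $(v,\mathsf{rank}(v))$ in order to stay outside $Y'$. Since $Y'$ is a zone, the play does stay outside $Y'$, whatever Player 2 does. The rank increases strictly, so a checkpoint is reached within $n$ moves.

As $h-\hat D$ is nonnegative everywhere, the local equations now give $h-D\ge\nu^ng$ outside $Y'$. Thus $D\le\mu+\nu^{n+1}g-\nu^ng<\theta$ there, as claimed.

Starting from $C$, let Player 2 play optimally for $D$ where $D\ge\theta$, and move within $Y'$ elsewhere. By the claim, the play stays in $Y'$ until it reaches $Z_a$, even across restarts. Hence all restarts are from $C$. The argument for (3), applied to the submartingale $\max(\hat D,\theta)$, gives $L(Z_a,C)\le1+h$.

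Finally, $1+h\le3\mu$ and $a\le\ln(L/\mu)+(n+1)(n+2)\beta+1$. So $a+\ln(1+h)\le\ln L+K$ again, and we conclude by induction. ∎

### 3.3 Rescaling time

We now show that stretching time by some factor multiplies $\ln z$ by about the same factor. A *game map* is a function $\varphi:\mathbb R^m\to\mathbb R^m$ each of whose coordinates has the form
$$\min_{w\in I}x_w,\qquad\max_{w\in I}x_w,\qquad\text{or}\qquad\ln\sum_{w\in I}p_we^{x_w},$$
where $I\neq\emptyset$, $p_w\ge\nu$ and $\sum_w p_w=1$. Game maps are monotone, and nonexpansive for the supremum norm.

**Lemma 3.** *For $\eta\in(0,1)$ there is $M_0$, polynomial in $m,\beta,1/\eta$, such that for every game map $\varphi$, all integers $M,M'\ge M_0$, and all $x$ with $\varphi(Mx)\le Mx$,*
$$\Big\|\frac{\varphi^{M-1}(Mx)}{M}-\frac{\varphi^{M'-1}(M'x)}{M'}\Big\|\le\eta.$$

*Proof.* Write $\mathsf{sp}(y)=\|\varphi(y)-y\|$. Let $P$ range over $\{M,M'\}$, and take $M_0>m$.

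*Step 1: bounding the speed.* Let $\hat\varphi$ be obtained by replacing each coordinate of the third kind by the maximum over $I$. It is positively homogeneous, and $\|\varphi-\hat\varphi\|\le\beta$. In particular $\hat\varphi(x)\le x+\beta/M$.

The sequence $x^0=x$, $x^{i+1}=\max(x,\hat\varphi(x^i))$ is nondecreasing, and $x^i\le x+i\beta/M$. Each superlevel set $\{v\mid x^i_v\ge\theta\}$ determines the next one, so the sequence is constant from $i=m$ on. Thus $u=x^m$ satisfies $\hat\varphi(u)\le u$. For the same reason, $u^*=\hat\varphi^m(u)$ is a fixed point of $\hat\varphi$.

Both $\varphi^m(Pu)$ and $\varphi^m(Pu^*)$ are within $m\beta$ of $Pu^*$. Hence replacing $x$ by $u^*$ changes $\varphi^{P-1}(Px)/P$ by at most $3m\beta/M_0$. After this replacement, $\mathsf{sp}(Px)\le\beta$.

*Step 2: resolvents.* For $\lambda>0$, let $J_\lambda y$ be the unique solution $u$ of $u=(y+\lambda\varphi(u))/(1+\lambda)$, which exists by contraction. The map $J_\lambda$ is nonexpansive. Since $y=J_\lambda(y-\lambda(\varphi(y)-y))$, we get $\|J_\lambda y-y\|\le\lambda\,\mathsf{sp}(y)$, and so $\mathsf{sp}(J_\lambda y)\le\mathsf{sp}(y)$.

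The numbers $d_{i,j}=\|J_\lambda^iy-\varphi^j(y)\|$ satisfy $(1+\lambda)d_{i,j}\le d_{i-1,j}+\lambda d_{i,j-1}$. Induction and concavity of the square root give Kobayashi's inequality
$$d_{i,j}\le\mathsf{sp}(y)\sqrt{(j-i\lambda)^2+i\lambda^2+j}.$$
Therefore, for every integer $p\ge1$,
$$\|J_{P/p}^{\,p}(Px)-\varphi^{P-1}(Px)\|/P\le\beta\sqrt{1/p+1/M_0}.$$

*Step 3: rescaling a resolvent.* Let $\mathsf{sp}(y)\le\beta$, $k\ge1$ and $\Delta\ge2\beta$. We show that
$$\|J_{k\lambda}(ky)/k-J_\lambda y\|\le2m\Delta+2\lambda e^{\beta-\Delta}.\tag{4}$$
Sort the coordinates of $u=J_\lambda y$, and cut them into clusters at the gaps larger than $\Delta$. Obtain $u'$ by multiplying those gaps and the least coordinate by $k$, and keeping the other gaps. Then $\|u'-ku\|\le km\Delta$.

Let $\xi=(\varphi(u')-u')-(\varphi(u)-u)$, and recall that $\mathsf{sp}(u)\le\beta$. At a minimum or maximum coordinate $v$, the optimum is attained in the cluster of $v$, so $\xi_v=0$. At any other coordinate, the sum $\sum_wp_we^{u_w-u_v}$ lies in $[e^{-\beta},e^\beta]$. So no $w\in I$ is in a higher cluster than $v$. The lower clusters contribute at most $e^{-\Delta}$ to the sum, both for $u$ and for $u'$. Hence $\|\xi\|\le2e^{\beta-\Delta}$.

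Now $u'=J_{k\lambda}\big(ky+(u'-ku)-k\lambda\xi\big)$, and (4) follows by nonexpansiveness.

Apply (4) $p$ times, with $\lambda=\min(M,M')/p$ and $k=\max(M,M')/\min(M,M')$. The three steps bound the distance in the statement by
$$\frac{6m\beta+2m\Delta p}{M_0}+2\beta\sqrt{\frac1p+\frac1{M_0}}+2e^{\beta-\Delta}.$$
It remains to choose $\Delta$, then $p$, then $M_0$. ∎

Fix an integer $Q$, and let $N=QM$ and $N'=QM'$. For an $N$-zone $X$, an $N'$-zone $X'$ and $s\in\mathbb N$, write $X\sqsubseteq_sX'$ if the two zones have the same checkpoints and
$$(v,j)\in X\ \text{ and }\ j'/M'\ge j/M-s\quad\text{imply}\quad(v,j')\in X'.$$
Thus $X'$ contains the stretched copy of $X$ with $s$ blocks to spare.

**Lemma 4.** *For $\eta\in(0,1)$ there is $M_1\ge1/\eta$, polynomial in $n,\beta,1/\eta$, such that the following hold for all $M,M'\ge M_1$.*

1. *Let $X\subseteq Y$ and $X'\subseteq Y'$ satisfy $X\sqsubseteq_sX'$ and $Y\sqsubseteq_sY'$, with $s\ge2$. If $j'/M'\ge j/M-(s-2)$, then*
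$$z_{X',Y'}(v,j')^{1/N'}\ge e^{-\eta}\,z_{X,Y}(v,j)^{1/N}.$$
2. *If $X\sqsubseteq_sX'$ and $s\ge4|R|$, then $S(X',R)/N'\le S(X,R)/N+2|R|\eta$.*

*Proof.* (1) Replace every threshold $t$ of $X$ and $Y$ by $M\lfloor t/M\rfloor$, and let $z^\circ\ge z_{X,Y}$ be the resulting function. Let $z^\bullet$ be the function for the thresholds $M'\lfloor t/M\rfloor$. We first show that for all $i$,
$$z^\bullet(v,iM')^{1/N'}\ge e^{-\eta}z^\circ(v,iM)^{1/N}.\tag{5}$$
Replace the boundary value 0 by $\zeta^M$ in $z^\circ$ and by $\zeta^{M'}$ in $z^\bullet$, where $0<\zeta<1$. By continuity as $\zeta\to0$, it suffices to prove (5) for the modified functions.

Let $y_j$ be the vector of values of $\ln z^\circ$ at the pairs $(v,j)$ and at the checkpoints. Define $y'_j$ likewise from $z^\bullet$. These vectors have dimension at most $2n$, are nondecreasing in $j$, and satisfy $y_N/M=y'_{N'}/M'$.

Go backwards through a block $iM\le j<(i+1)M$ and through the corresponding block for $M'$. Within these blocks the zones are constant and agree. The first step increases the distance between the normalised vectors $y/M$ and $y'/M'$ by at most $\beta/M_1$, because the logarithm of an expectation is between the maximum minus $\beta$ and the maximum.

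The remaining $M-1$, respectively $M'-1$, steps iterate one game map $\varphi$, which leaves the boundary coordinates unchanged. The hypothesis of Lemma 3 holds by monotonicity in $j$. For suitable $M_1$, that lemma and nonexpansiveness show that each block adds at most $\eta$ to the distance. Summing over at most $Q$ blocks and dividing by $Q$ gives (5).

Now let $i=\lceil j/M\rceil$. The zones $X',Y'$ contain those defining $z^\bullet$, shifted $(s-1)M'$ steps earlier. Hence
$$z_{X',Y'}(v,j')\ge z^\bullet(v,j'+(s-1)M')\ge z^\bullet(v,iM').$$
Since $z_{X,Y}(v,j)\le z^\circ(v,iM)$, the claim follows from (5).

(2) The indicator of $\mathsf{Safe}(X,R)$ is the function $z_{X\cup R,Y}$, with $Y$ the set of all positions, in the game where Player 1 also owns the probabilistic vertices. Part 1 for that game gives $\mathsf{Safe}(X,R)\sqsubseteq_{s-2}\mathsf{Safe}(X',R)$.

Apply part 1 again, now to $\mathcal G$. For $|R|=1$, the case $j=j'=0$ gives the claim. For $|R|\ge2$ we get $Z_a\sqsubseteq_{s-4}Z'_{a'}$, where $Z'$ is defined from $(X',R)$ and $a'=\lceil N'(a/N+\eta)\rceil$. Since $a'/N'\le a/N+2\eta$, the claim follows from (1) by induction. ∎

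**Theorem 5.** *The rate $r(\mathcal G)=\lim_{N\to\infty}(\ln L_N)/N$ exists. It is infinite if Player 1 can surely visit $F$ infinitely often from some vertex, and at most $n\beta$ otherwise. In the second case, given $\varepsilon\in(0,1)$, one can compute an integer $N$, polynomial in $n,\beta,1/\varepsilon$, such that $|(\ln L_{N''})/N''-r(\mathcal G)|\le\varepsilon$ for all positive multiples $N''$ of $N$.*

*Proof.* By Lemma 1 we may assume that $F\ne\emptyset$ and that $r_N=(\ln L_N)/N\le3n\beta$ for all $N$. For $Q>4n$ we have $X_{QM}\sqsubseteq_{4n}X_{(Q-4n)M'}$. Lemmas 2 and 4 give, for all $M,M'\ge M_1$,
$$r_{(Q-4n)M'}\le r_{QM}+2n\eta+(2nK+12n^2\beta)/Q.$$
Choose $\eta$ and $Q$ so that the total error is at most $\varepsilon$. Since $L_N$ is nondecreasing, the upper and lower limits of $r_N$ do not change along the multiples of a fixed integer. Hence $\limsup r_N\le\liminf r_N+\varepsilon$ for every $\varepsilon$, and the limit exists.

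Let $N=Q(Q-4n)M_1$. Each positive multiple of $N$ has both the form $QM$ and the form $(Q-4n)M'$. Letting the other parameter tend to infinity gives the two error bounds. ∎

## 4 Winning Strategy and Critical Constant

A subgame of rate $r$ can survive about $e^{rN}$ steps with deadline $N$. This suggests the deadline $(\ln t)/r$. For a nonempty set $U$ inducing a subgame, define
$$\gamma(U)=1/r(\mathcal G_U),\qquad\Gamma(U)=\max\{\gamma(T)\mid T\ne\emptyset\text{ a trap for Player 1 in }\mathcal G_U\}.$$
Let $d$ be the largest priority in $U$, and let $U_d$ be the set of vertices of $U$ with that priority. With attractors taken in $\mathcal G_U$, define $\kappa(\emptyset)=0$ and
$$\kappa(U)=\begin{cases}\max\{\Gamma(U),\ \kappa(U\setminus\mathsf{PosAttr}_1(U_d))\}&\text{if }d\text{ is even},\\[2pt]\min_R\max\{\Gamma(U),\ \kappa(R),\ \kappa(U\setminus\mathsf{PosAttr}_1(R))\}&\text{if }d\text{ is odd}.\end{cases}$$
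Here $R$ ranges over the nonempty traps for Player 2 in $\mathcal G_U$ that avoid $U_d$, and $\min\emptyset=\infty$.

The *critical constant* $c^*(v)$ is the minimum of $\kappa(U)$ over the traps $U$ for Player 2 in $\mathcal G$ such that $v\in U$ and $\mathsf{SureAttr}_1(F)=U$ in $\mathcal G_U$.

### 4.1 Construction of the strategy

We first meet the deadline with high probability, then add the parity condition, and finally make the deadline sure.

For finite $c\ge0$, let $\mathcal F_c$ be the set of unbounded deadlines $f\in O(\log t)$ such that $c=0$ or $\mathsf{slope}(f)>c$. Call $U$ *$f$-punctual* if for every $\varepsilon>0$ there are a constant $b$ and a strategy of Player 1 in $\mathcal G_U$ such that, from every vertex and against every opponent,
$$\Pr(\exists t:\ \mathsf{wait}_t>f(t)+b)\le\varepsilon.$$
Call $U$ *$f$-viable* if these strategies can also be chosen almost-sure winning for $\mathsf{Parity}(\Omega)$.

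If $\Gamma(U)<\infty$, then every nonempty trap for Player 1 in $\mathcal G_U$ meets $F$. So $\mathsf{PosAttr}_1(F)$ is the whole vertex set, in $\mathcal G_U$ and in each of these traps. Let $T\subseteq U$, let $B=U\setminus\mathsf{PosAttr}_1(T)$, and let $\sigma$ be a strategy in $\mathcal G_B$. A *round* for $(T,\sigma)$ has three steps.

1. As long as the play is in $B$, follow $\sigma$, started afresh.
2. Follow the positive-attractor strategy to $T$, extended arbitrarily, until $T$ is visited or $n$ moves have been made.
3. Follow the positive-attractor strategy to $F$ until the play is in $F$.

Step 2 visits $T$ with probability at least $\nu^n$. Steps 2 and 3 together take more than $\ell$ moves with probability at most $\mathsf{tail}(\ell)=(1-\nu^n)^{\lfloor\ell/n\rfloor-1}$. Otherwise they add at most $\ell+1$ to the last waiting time in $B$.

Only Player 2 can interrupt step 1. The guarantees of $\sigma$ hold up to the interruption, since his behaviour until then extends to a strategy in $\mathcal G_B$. Strategies are always started at time 0 or in $F$. As deadlines are nondecreasing, starting them late preserves their bounds on the waiting time.

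**Lemma 6.** *If $\Gamma(U)\le c<\infty$ and $f\in\mathcal F_c$, then $U$ is $f$-punctual.*

*Proof.* Let $N\ge n$, and let $\Lambda_N$ be the least lifetime of a nonempty trap for Player 1 in $\mathcal G_U$. Fix $\ell$ and a horizon $H$, and put $p=H/\Lambda_N+\mathsf{tail}(\ell)$. If $\Lambda_N=\infty$, we allow $H=\infty$ and read the quotient as 0. We claim that in every trap $U'$ for Player 1, she has a strategy ensuring
$$\Pr\big(\exists t\le H:\ \mathsf{wait}_t>N+|U'|(\ell+1)\big)\le(2\nu^{-n})^{|U'|}\,p.\tag{6}$$

Let $L$ be the lifetime of $\mathcal G_{U'}$. If $L$ is finite, let $w$ be a checkpoint of value $L$, and let Player 1 play optimally from $w$. Suppose that some opponent lets her complete $H$ excursions with probability $q$. If he plays optimally afterwards, the expected cost is at most $H+qL$. Thus $q\ge1-H/L$. If $L=\infty$, Lemma 1 gives a vertex $w\in F$ from which she avoids $X_N$ forever.

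From an arbitrary vertex, she plays rounds for $(\{w\},\sigma)$, where $\sigma$ is given by induction on $|U'|$. When $w$ is visited, she switches to the strategy above. The expected number of rounds is at most $\nu^{-n}$. If $\sigma$ has error $p'$, the total error is at most $\nu^{-n}(p'+\mathsf{tail}(\ell))+H/\Lambda_N$. This proves (6).

If $c=0$, then $\Lambda_n=\infty$, and we apply (6) with $N=n$, $H=\infty$ and $\ell$ large.

If $c>0$, choose $c<c_1<c_2<\mathsf{slope}(f)$. For large $N$ we have $\Lambda_N\ge e^{N/c_1}$. Player 1 plays phases $N=N_0,N_0+1,\dots$. In phase $N$ she follows (6) for $H=\lceil e^{N/c_2}\rceil$ moves, with $\ell=\lceil\sqrt N\rceil$, and then follows the positive-attractor strategy to $F$.

The waiting times in phase $N$ are at most $N+O(\sqrt N)$, except with probability $O(e^{N/c_2-N/c_1}+\mathsf{tail}(\ell))$. These probabilities sum to less than $\varepsilon$ when $N_0$ is large. Each phase $N>N_0$ starts at a time $t\ge e^{(N-1)/c_2}$, and for large $N_0$ the value $f(t)$ then exceeds the bound $N+O(\sqrt N)$. The constant $b$ covers phase $N_0$. ∎

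For an even largest priority, the difficulty is that Player 1 may have to interrupt a punctual strategy infinitely often. She does so rarely enough that a small fraction of the deadline pays for all interruptions.

**Lemma 7.** *If $\kappa(U)\le c<\infty$ and $f\in\mathcal F_c$, then $U$ is $f$-viable.*

*Proof.* We use induction on $|U|$, for all $f\in\mathcal F_c$ at once. The empty set is trivially viable.

Suppose that $d$ is odd, and let $R$ attain the minimum. Since $R$ is a trap for Player 2 and $\Gamma(R)<\infty$, the set $T=R\cap F$ has the same positive attractor as $R$. Take $f$-viable strategies $\sigma_R$ in $R$ and $\sigma_B$ in $B=U\setminus\mathsf{PosAttr}_1(R)$, with error $\varepsilon'$ and constant $b$.

Player 1 plays rounds for $(T,\sigma_B)$ until $T$ is visited, and then follows $\sigma_R$. Almost-surely she eventually follows one of the two strategies forever, so the parity condition holds almost-surely. The bound $f(t)+b+\ell+1$ fails with probability at most $\nu^{-n}(\varepsilon'+\mathsf{tail}(\ell))+\varepsilon'$, which can be made arbitrarily small.

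Suppose that $d$ is even. Choose $\alpha\in(0,1)$ with $f_1=(1-\alpha)f\in\mathcal F_c$. For $i\ge0$ let $\varepsilon_i=2^{-i-3}\varepsilon$, and choose:

- an $f_1$-viable strategy $\sigma_i$ in $U\setminus\mathsf{PosAttr}_1(U_d)$ and an $f_1$-punctual strategy $\pi_i$ in $U$, both with error $\varepsilon_i$ and constant $b_i$;
- positive integers $\ell_i,t_i$ with $\mathsf{tail}(\ell_i)\le\varepsilon_i$ and $\alpha f(t_i)\ge b_i+\ell_i+1$.

Phase $i$ consists of one round for $(U_d,\sigma_i)$, then $t_{i+1}$ moves of $\pi_i$, and then the positive-attractor strategy to $F$. Except with probability $4\varepsilon_i$, this phase satisfies $\mathsf{wait}_t\le f_1(t)+b_i+\ell_i+1$. For $i\ge1$ we have $t\ge t_i$, so the bound is at most $f(t)$. A constant covers phase 0, and the total error is at most $\varepsilon$.

Almost-surely, either some $\sigma_i$ is followed forever, or there are infinitely many rounds and $U_d$ is visited infinitely often. In both cases the parity condition holds almost-surely. ∎

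### 4.2 Characterisation of the feasible deadlines

For the converse, we relax the deadline to a prefix-independent objective. Let $\Phi_f$ be the set of plays that satisfy $\mathsf{Parity}(\Omega)$, visit $F$ infinitely often, and satisfy $\mathsf{wait}_t\le f(t+b)+b$ for some $b\in\mathbb N$ and all $t$.

**Lemma 8.** *If Player 1 wins $\Phi_f$ almost-surely from all vertices of $\mathcal G_U$, then $\kappa(U)\le\min\{\mathsf{slope}(f),\,n\nu^{-n}\}$.*

*Proof.* Every nonempty trap $T$ for Player 1 inherits the hypothesis. In particular $\mathsf{PosAttr}_1(F)=T$ in $\mathcal G_T$, so $\gamma(T)\le n\nu^{-n}$ by Lemma 1.

Suppose that $r(\mathcal G_T)<r'<\infty$. In $\mathcal G_T$, let Player 2 play optimally to reach $X_1$, then $X_2$, and so on. Stage $N$ has expected duration at most $N(L_N+1)$. By Markov's inequality and the Borel–Cantelli lemma, almost-surely stage $N$ ends before time $e^{r'N}$ for all large $N$.

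Some play with this property is in $\Phi_f$. Hence there is $b$ such that $N\le f(\lfloor e^{r'N}\rfloor+b)+b$ for all large $N$. As $f$ is nondecreasing, $\mathsf{slope}(f)\ge1/r'$. This proves the required bound for $\Gamma(U)$.

We conclude by induction on $|U|$. If $d$ is even, apply the induction hypothesis to the trap $U\setminus\mathsf{PosAttr}_1(U_d)$.

If $d$ is odd, let $B=U\setminus\mathsf{PosAttr}_2(U_d)$, and let $R$ be the almost-sure winning region for $\Phi_f$ in $\mathcal G_B$. Suppose that $R=\emptyset$. Player 2 can then start the strategy given by (F2) at each entry into $B$, and use his attractor strategy outside $B$. Almost-surely, either $U_d$ is visited infinitely often, or the play eventually stays in $B$ and violates $\Phi_f$. This contradicts the hypothesis.

So $R$ is a nonempty trap for Player 2 in $\mathcal G_U$. It avoids $U_d$, and Player 1 wins almost-surely in $\mathcal G_R$. Apply the induction hypothesis to $R$ and to $U\setminus\mathsf{PosAttr}_1(R)$. ∎

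**Theorem 9.** *Let $v$ be a winning vertex for a sure Büchi and an almost-sure parity condition. Then $c^*(v)=0$ or $1/(n\beta)\le c^*(v)\le n\nu^{-n}$, and the following hold for every deadline $f$.*

1. *If $\mathsf{slope}(f)<c^*(v)$, then $f$ is not feasible from $v$.*
2. *If $\mathsf{slope}(f)>c^*(v)$, then $f$ is feasible from $v$.*
3. *If $c^*(v)=0$ and $f$ is unbounded, then $f$ is feasible from $v$.*

*Whether $c^*(v)=0$ does not depend on the values of the positive transition probabilities.*

*Proof.* Let $f$ be feasible from $v$. Let $U$ be the set of vertices from which some sure-almost-sure winning strategy ensures, for some $b$, that all outcomes satisfy $\mathsf{wait}_t\le f(t+b)+b$ for all $t$. The continuation of such a strategy after any consistent history is of the same kind, so its outcomes stay in $U$.

Hence $U$ is admissible in the definition of $c^*(v)$ and satisfies the hypothesis of Lemma 8. This proves item 1. The deadline $f(t)=t$ is feasible from every winning vertex, so it also proves $c^*(v)\le n\nu^{-n}$.

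For items 2 and 3, let $U$ attain $c=c^*(v)$. Replacing $f$ by $\min\{f(t),(c+1)\ln(t+1)\}$, we may assume $f\in\mathcal F_c$. Lemma 7 gives a strategy $\sigma$ and a constant $b$ for error $1/2$.

Player 1 follows $\sigma$. As soon as the bound $f+b$ is violated, with time counted from the last start of $\sigma$, she follows the sure-attractor strategy to $F$ in $\mathcal G_U$ and starts $\sigma$ again. Every outcome satisfies $\mathsf{wait}_t\le f(t)+b+n$, and thus visits $F$ infinitely often. Each start of $\sigma$ is the last one with probability at least $1/2$, so the parity condition holds almost-surely.

Finally, $c^*(v)$ is built from 0 and the numbers $\gamma(T)$ by minima and maxima whose ranges do not depend on the probabilities. By Theorem 5, each $\gamma(T)$ is 0 or at least $1/(n\beta)$, and which case holds does not depend on the probabilities either. ∎

Item 3 does not extend to bounded deadlines. In the first example of the introduction, add a Player-1 vertex $v_e\in F$ with a self-loop and an edge to $v_a$, and redirect $v_c$ and $v_d$ to $v_e$. Give priority 2 to $v_c$, priority 3 to $v_d$, and priority 1 to the rest. The choice $R=V\setminus\{v_d\}$ shows that $c^*=0$. With bounded waiting times, however, each of the infinitely many necessary moves from $v_e$ to $v_a$ leads to $v_d$ with probability bounded away from 0.

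## 5 Algorithm

The algorithm evaluates the definition of $c^*(v)$, replacing each rate by $S(X_N,F)/N$ for an exponentially large $N$. It never builds the graph of positions. Recursion (1) only needs thresholds and one-excursion values, and these can be computed in a backward sweep.

**Theorem 10.** *Given a game with a sure Büchi and an almost-sure parity condition, a winning vertex $v$, and $k$ in unary, one can approximate $c^*(v)$ within $2^{-k}$ in polynomial space.*

*Proof.* The number $1/c^*(v)$ is obtained from rates of subgames by minima and maxima over sets of vertices, nested to depth $O(n)$. It is at least $\nu^n/n$. Infinite rates are detected by solving a non-stochastic Büchi game. It therefore suffices to approximate each finite rate within $\varepsilon=2^{-k-1}(\nu^n/n)^2$.

The rate is 0 if $F=\emptyset$. Otherwise, by Theorem 5 and Lemma 2, it suffices to compute $S(X_N,F)$ within $2n$, for a suitable $N$ with polynomially many bits.

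Recursion (1) has depth at most $n$, and a zone takes $O(n\log N)$ bits. Positive values of $z$ are at least $\nu^N$, so we only need $a\le\lceil N\beta\rceil$. We compute $\mathsf{Safe}(X,R)$ and then $z$ by sweeps $j=N,\dots,0$, storing two vectors at a time.

In each step we round $z$ down to $O(\log N)$ significant bits, with relative error at most $1/(2N)$ and the exponent written in binary. The computed function $\tilde z$ is nondecreasing in $j$ and satisfies $z/2\le\tilde z\le z$. Comparing it with a power of two in $[e^{-a-2},e^{-a}/2]$ yields a zone that lies between $Z_a$ and $Z_{a+2}$.

Since $S(X,R)$ is nonincreasing in $X$, using this zone in place of $Z_a$ introduces an error of at most 2 per level of the recursion. The base case is also computed within 2. ∎

## 6 The Special Case of Markov Decision Processes

Throughout this section the almost-sure condition is coBüchi, so the priorities are 0 and 1. We show that the critical constant is complicated even here. On the exponential scale, chance acts as an opponent who chooses the cheapest way to cause a long wait.

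### 6.1 From circuits to MDPs

A *delay circuit* is an acyclic circuit whose gates compute functions of $y\ge0$. Its inputs are affine functions $b+ay$. Its other gates are binary $\min$ and $\max$, and the operators
$$(\mathsf{Max}_ah)(y)=\max_{0\le y'\le y}\big(h(y')+a(y-y')\big),\qquad(\mathsf{Min}_ah)(y)=\min_{0\le y'\le y}\big(h(y')+a(y-y')\big).$$
All these functions are Lipschitz. We assume that every gate feeds the output.

**Lemma 11.** *Consider a delay circuit with output $h$, whose parameters $a,b$ are all positive and are given by rational values of $e^{-a},e^{-b}$. One can construct in polynomial time an MDP with a sure Büchi condition, an almost-sure coBüchi condition, and a winning vertex $o$ such that $c^*(o)=2/h(1)$.*

*Proof.* Let $h_g$ be the function of gate $g$, and let $b(g)=h_g(0)$. This is the intercept of some input and is easily computed.

The Player-1 vertices are $o$, $v_{\mathsf{bad}}$, the gates, and two vertices $w_b,u_b$ for each intercept $b$. The set $F$ consists of $o$, $v_{\mathsf{bad}}$ and the vertices $w_b$. Only $v_{\mathsf{bad}}$ has priority 1. There is an edge from $o$ to the output gate, and there are edges
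$$g\to w_{b(g)},\qquad w_b\to u_b\to v_{\mathsf{bad}}\to o.$$
An *action* is an edge to a fresh probabilistic vertex, so it takes two moves. The actions are as follows.

| Vertex | Actions |
|---|---|
| $u_b$ | stay with probability $e^{-b}$, else go to $o$ |
| input $b+ay$ | stay with probability $e^{-a}$, else go to $o$ |
| $\max(g_1,g_2)$ | (i) go to $g_1$; (ii) go to $g_2$ |
| $\min(g_1,g_2)$ | go to $g_1$ or $g_2$ with probability $1/2$ each |
| $\mathsf{Max}_a\,g_1$ | (i) go to $g_1$; (ii) stay with probability $e^{-a}$, else go to $o$ |
| $\mathsf{Min}_a\,g_1$ | stay with probability $e^{-a}$, else go to $g_1$ |

Let $U=V\setminus\{v_{\mathsf{bad}}\}$. Both $\mathcal G$ and $\mathcal G_U$ are strongly connected, and $\mathsf{SureAttr}_1(F)=V$. Thus $\Gamma(V)=0$ and $c^*(o)\le\kappa(V)\le\kappa(U)=\gamma(U)$. This is finite by Lemma 1, so the construction in Theorem 9 shows that $o$ is winning.

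Conversely, every finite value $\kappa(U')$ with $U'\neq\emptyset$ is at least $\gamma(R)$ for some nonempty subgame $R\subseteq U$. Passing to $R$ only removes options of Player 1, so $\gamma(R)\ge\gamma(U)$. Hence $c^*(o)=\gamma(U)$.

Consider $\mathcal G_U$ with $N=2M+2$, so that $M$ actions fit into an excursion. Let $q(g,i)$ be the least probability of reaching $X_N$ before $o$, from gate $g$ with $i$ actions left. Leaving through $w_{b(g)}$ gives probability $e^{-b(g)M}$. Thus $q(g,i)\le q(g,0)=e^{-b(g)M}$.

By these bounds for $g$ and its children, for $i\ge1$ some action is at least as good as leaving. So $q(g,i)$ equals $e^{-ai-bM}$ at an input. At a $\max$ gate it is the minimum of $q(g_1,i-1)$ and $q(g_2,i-1)$, and at a $\min$ gate it is their average. At a $\mathsf{Max}_a$ gate it is the minimum of the terms
$$e^{-aj}q(g_1,i-j-1)\quad(0\le j<i)\qquad\text{and}\qquad e^{-ai}q(g_1,0).$$
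At a $\mathsf{Min}_a$ gate it is the sum of these terms, with the first $i$ multiplied by $1-e^{-a}$.

A sum of at most $M+1$ positive terms is within a factor $M+1$ of its largest term. Induction on the circuit therefore gives $-\ln q(g,i)=Mh_g(i/M)+O(\ln M)$, uniformly for $0\le i\le M$.

There are at most two excursions between visits to $o$. Hence $1/q\le L_N\le2/q+1$, where $q$ is the value at the output gate for $i=M$. It follows that $r(\mathcal G_U)=h(1)/2$. ∎

### 6.2 A transcendental growth rate

For $\lambda\in\{4,5\}$, consider the circuit
$$h=\mathsf{Min}_{\ln\lambda}\max(\ln2+y\ln6,\ \ln4+y\ln2).$$
The minimum defining $h(1)$ is attained where the two lines cross, at $y^*=\ln2/\ln3$. In the MDP, this is the moment at which Player 1 least wants to choose between her two fallbacks. We get $e^{h(1)}=4\lambda\,(\lambda/2)^{-y^*}$.

The six exponentials theorem [Lan66] states that if $x_1,x_2$ are linearly independent over $\mathbb Q$, and so are $y_1,y_2,y_3$, then some $e^{x_iy_j}$ is transcendental. Apply it to $1,y^*$ and $\ln3,\ln2,\ln\frac52$. Four of the six numbers are rational, so $2^{y^*}$ or $(5/2)^{y^*}$ is transcendental. Lemma 11 now gives the following.

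**Theorem 12.** *There is an MDP with rational probabilities, a sure Büchi condition, an almost-sure coBüchi condition, and a winning vertex $v$ such that $c^*(v)>0$ and $e^{1/c^*(v)}$ is transcendental.*

### 6.3 Hardness

The *deadline problem* takes a game, a winning vertex $v$, a positive rational $c$, and $k$ in unary, with the promise that $|c^*(v)-c|\ge2^{-k}$. It asks whether $c\ln(t+1)$ is feasible from $v$.

**Theorem 13.** *The deadline problem for sure Büchi and almost-sure parity conditions is PSPACE-complete. It is PSPACE-hard already for $c=1$ and MDPs with an almost-sure coBüchi condition.*

*Proof.* Membership follows from Theorems 9 and 10. For hardness, take a quantified Boolean formula $Q_{m-1}x_{m-1}\cdots Q_0x_0\,\psi$. We first build a circuit with rational parameters of arbitrary sign, on the interval $[0,4W]$ where $W=2^m$.

*Representing sets.* Say that $h$ *represents* a set $P$ of integers *from $i_0$ with precision $(A,\eta)$* if, for all integers $i_0\le i<4W$ and all $y\in[i+\eta,i+1-\eta]$, we have $h(y)\ge A$ when $i\in P$ and $h(y)\le-A$ otherwise.

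Union and intersection correspond to $\max$ and $\min$, with the worse of the two sets of parameters. Complement corresponds to $-h$, which is computed by the dual circuit. We build both polarities of every gate.

For an integer $d\ge1$, let $\Diamond_dP=\{i\mid P\cap[i-d,i]\ne\emptyset\}$. Suppose that $h$ represents $P$ as above, with $\eta\le1/10$, and define
$$h'=\mathsf{Min}_{A/(3\eta)}\max(h,-A),\qquad h''=\mathsf{Max}_{-A/(3d)}\min(h',A/3).$$
The first operation removes spurious peaks near the integers, and the second extends the true ones. Put $A''=A\eta/(3d)$. The definitions give:

- $h'(y)\ge A/3$ if $h\ge A$ throughout $[y-4\eta,y]$;
- $h'(y)\le-A/3$ if $h\le-A$ somewhere in $[y-2\eta,y]$;
- $h''(y)\ge A''$ if $h'\ge A/3$ somewhere in $[y-d+\eta,y]$;
- $h''(y)\le-A''$ if $h'\le-A/3$ throughout $[y-d-\eta,y]$.

Let $i\ge i_0+d$ and $y\in[i+5\eta,i+1-5\eta]$. If some $i'\in[i-d,i]$ is in $P$, then $h'\ge A/3$ at the point $\min(y,i'+1-\eta)$, so $h''(y)\ge A''$. Otherwise, for each $y'\in[y-d-\eta,y]$, the interval $[y'-2\eta,y']$ meets $[i'+\eta,i'+1-\eta]$ for some integer $i'\in[i-d,i]$, so $h''(y)\le-A''$. Thus $h''$ represents $\Diamond_dP$ from $i_0+d$ with precision $(A'',5\eta)$.

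*Bits and quantifiers.* Let $B_j$ be the set of integers whose bit $j$ is 1. The function $\max(\min(y-W,2W-y),\,y-3W)$ represents $B_m$ from 0 with precision $(\eta_0,\eta_0)$, where we take $\eta_0=5^{-2m}/10$.

Bit $j$ of $i$ is 0 exactly when bit $j+1$ is not constant on $[i-2^j,i]$. Hence
$$\overline{B_j}=\Diamond_{2^j}B_{j+1}\cap\Diamond_{2^j}\overline{B_{j+1}}.$$
This gives all the sets $B_j$, and then the set $P_0$ of integers whose bits satisfy $\psi$.

Let $O_j=B_0\cap\dots\cap B_{j-1}$. Define $P_{j+1}=\Diamond_{2^j}(P_j\cap O_j)$ if $Q_j=\exists$, and $\overline{P_{j+1}}=\Diamond_{2^j}(\overline{P_j}\cap O_j)$ if $Q_j=\forall$. For $i\in O_{j+1}$, the set $O_j\cap[i-2^j,i]$ consists of $i$ and $i-2^j$, which differ only in bit $j$. By induction, an integer of $O_j$ is in $P_j$ exactly when its bits $j,\dots,m-1$ satisfy $Q_{j-1}x_{j-1}\cdots Q_0x_0\,\psi$. So the formula is true exactly when $4W-1\in P_m$.

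The operators $\Diamond_d$ are nested at most $2m$ deep, and their indices sum to less than $2W$ along any branch. We have therefore built, in polynomial time, a circuit $h$ and a rational $A>0$ such that $h(4W-\frac12)\ge A$ if the formula is true, and $h(4W-\frac12)\le-A$ otherwise.

*Normalisation.* Rescale $y$ so that the evaluation point is 1. Replace each parameter $p$ by $1+\alpha p$, where $\alpha>0$ is a rational of polynomial size such that all new parameters lie in $[\frac12,\frac32]$. This turns every gate function $h_g(y)$ into $1+y+\alpha h_g(y)$.

Next, perturb each parameter $p$ by at most $\xi$ so that $e^{-p}$ is rational. The output changes by at most $2\xi$ times the number of gates. Polynomially many bits suffice to keep this below $\alpha A/2$.

The new output at 1 is at least $2+\alpha A/2$ if the formula is true, and at most $2-\alpha A/2$ otherwise. By Lemma 11, we obtain an MDP with $c^*(o)\le1-2^{-k}$ in the first case and $c^*(o)\ge1+2^{-k}$ in the second, for a polynomially bounded $k$. By Theorem 9, the deadline $\ln(t+1)$ is feasible from $o$ exactly when the formula is true. ∎
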